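# Letting the Mean Telescope: Short Proofs of the Hazan–Kale Variation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale bounded the regret of two online algorithms, Lazy Projection and Variation MW, by the square root of the variation of the costs. We give short, self-contained proofs of both theorems, for the original algorithms and learning rates. Each proof adds one term, the mean cost of the current decision, to the usual potential function. The resulting constants are smaller than the original ones, apart from an additive term that matters only when the variation is below $1/4$ and that cannot be dropped. The bound for experts also becomes stronger: it depends on the variation of the final best expert alone.

## 1 Introduction

A cost sequence that stays close to its mean ought to be easy to learn, even if an adversary produced it. Cesa-Bianchi, Mansour and Stoltz [1] asked for regret bounds expressing this, and Hazan and Kale [5] supplied them for online linear optimization and for prediction from expert advice. Later work [2, 7, 8] reached such bounds more easily by changing the algorithms, so that they act on a forecast of the next cost vector.

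This paper shows that the original algorithms have very short analyses. The usual analysis of a regularized algorithm charges it $f_t\cdot(x_t-x_{t+1})$ in round $t$, where $f_t$ is the cost vector and $x_t$ is the decision. For any fixed vector $\mu$,

$$\sum_{t=1}^T \mu\cdot(x_t-x_{t+1})=\mu\cdot(x_1-x_{T+1}).$$

So the mean cost can be removed from all these charges for the price of one boundary term. The subtraction happens only in the proof, and the algorithm never needs to know the mean.

### 1.1 Online linear optimization

Let $\mathrm{VAR}_T$ be the sum of squared distances of the cost vectors from their mean. For decisions and costs in the unit ball, we prove that Lazy Projection with any learning rate $\eta$ satisfies

$$\text{Regret}\le \frac1{2\eta}+\frac\eta2\,\mathrm{VAR}_T+1 .$$

The proof completes one square and sums over the rounds. It replaces the geometric case analysis of successive projections in [5], along with the three other lemmas there that deal with running means.

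### 1.2 Prediction from expert advice

Let $\mathrm{VAR}_T(i)$ be the variation of the costs of expert $i$. We prove that the regret of Variation MW against every expert $i$ is at most

$$\frac{\log n+1/12}{\eta}+8\eta\,\big(\mathrm{VAR}_T(i)+1\big).$$

This algorithm has running means built into it, so here we let the running mean telescope. Its drift is absorbed by the variance penalty that the algorithm already pays. The proof in [5] follows the leading expert from round to round and estimates how the weights concentrate around it. Neither step is needed here, and for this reason the variation of earlier leaders disappears from the bound.

### 1.3 Discussion of the results

Theorems 3 and 4 of [5] state the bounds $16\sqrt V$ and $8\sqrt{V\log n}+10\log n$, where $V$ is the relevant variation. We prove exactly these inequalities for all $V\ge 1/4$. For smaller $V$ we prove them with additive constants $4$ and $2$, respectively.

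Some such proviso is necessary, because both printed inequalities are false at $V=0$. Counterexamples close Sections 4 and 5. The original arguments do not reach below $1/4$ either: the first gives a bound larger than $9\sqrt V+6$ there, and the second assumes $V\ge16$. Yang et al. [11] record the first theorem with a provision for small variation, as $15\sqrt V$ for $\sqrt V\ge12$ and $150$ otherwise. Our bound implies that form for all $V$.

### 1.4 The connection with stochastic optimization

The device behind our first proof is known in stochastic optimization. Lan [6], Xiao [10] and Dekel et al. [3] split a stochastic gradient into its expectation and a noise term, and pay a squared norm only for the noise. Likewise, a fixed term shared by all the losses costs only a boundary term in composite online learning [4, 10]. Section 4 is this computation for linear costs, with the empirical mean of an arbitrary sequence in place of the expectation. Our contribution there is the observation that it proves the theorem of Hazan and Kale. They themselves subtract the *running* mean from the same charge [5, Lemma 5].

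### 1.5 A brief history of variation bounds

The simplest earlier route to variation bounds that we know of is optimism, developed by Chiang et al. [2] and Rakhlin and Sridharan [7]. One builds a forecast $M_t$ of $f_t$ into the algorithm, bounds the regret in terms of $\sum_t\|f_t-M_t\|^2$, and then compares this sum with the variation. Section 4 needs no forecast, no second sequence of decisions and no comparison step.

For experts, the closest work is that of Steinhardt and Liang [8]. They combined optimism with adaptive mirror descent and obtained a bound in terms of the variation of the best expert, so that form of bound is due to them. Their algorithm has both a variance penalty and a forecast, and their theorem does not cover Variation MW, which has only the penalty. Our proof shares two elementary ingredients with this line of work: the logarithmic inequality behind the Prod algorithm of [1], and a comparison of running and final means, which we take from Welford's identity [9]. It uses no mirror descent theory. We have not seen the potential of Section 5 elsewhere, nor the conclusion that Variation MW itself attains the stronger bound.

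## 2 Notation and background

In round $t=1,\dots,T$ the learner picks $x_t$ in a compact convex set $K\subseteq\mathbb R^n$, then sees $f_t\in\mathbb R^n$ and pays $f_t\cdot x_t$. Write $F_t=\sum_{\tau=1}^{t-1}f_\tau$, so that $F_1=0$ and

$$\text{Regret}=\sum_{t=1}^T f_t\cdot x_t-\min_{u\in K}F_{T+1}\cdot u .$$

The overall mean and the variations are

$$\mu^*=\frac{F_{T+1}}T,\qquad \mathrm{VAR}_T=\sum_{t=1}^T\|f_t-\mu^*\|^2,\qquad \mathrm{VAR}_T(i)=\sum_{t=1}^T\big(f_t(i)-\mu^*(i)\big)^2 .$$

Norms are Euclidean, logarithms are natural, and division by zero in a learning rate gives $+\infty$. We let $x_{T+1}$ be the decision the algorithm would make in one further round.

## 3 Algorithms and main results

The algorithms, normalizations and learning rates below are those of [5].

### 3.1 Online linear optimization

Assume that $K$ contains the origin and lies in the unit ball. The algorithm is due to Zinkevich [12].

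---

**Algorithm 1** Lazy Projection

1. Input: $\eta>0$.
2. In round $t$, play the point $x_t\in K$ nearest to $-\eta F_t$.

---

**Theorem 1** *Suppose $\|f_t\|\le1$ for all $t$. For every $\eta>0$, Lazy Projection satisfies*

$$\text{Regret}\le\frac1{2\eta}+\frac\eta2\,\mathrm{VAR}_T+1. \tag{1}$$

*If $V\ge\mathrm{VAR}_T$ and $\eta=\min\{2/\sqrt V,\,1/6\}$, the regret is at most $\frac54\sqrt V+4$. If also $V\ge1/4$, it is at most $16\sqrt V$.*

Theorem 3 of [5] is the case $V=\mathrm{VAR}_T$.

### 3.2 Prediction from expert advice

Now $K$ is the simplex of distributions on $n\ge2$ experts. Define the running mean and the deviation from it by

$$\mu_t=F_t/t,\qquad d_t=f_t-\mu_t .$$

---

**Algorithm 2** Variation MW

1. Input: $\eta>0$. Set $w_1(i)=1$ for all $i$.
2. In round $t$, play $x_t=w_t/Z_t$, where $Z_t=\sum_i w_t(i)$.
3. After seeing $f_t$, set $w_{t+1}(i)=w_t(i)\exp\big(-\eta f_t(i)-4\eta^2d_t(i)^2\big)$.

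---

Let $\ell_t$ be an expert of least total cost over the first $t$ rounds.

**Theorem 2** *Suppose $f_t\in[0,1]^n$ for all $t$. For every $\eta\in(0,1/2]$ and every expert $i$, Variation MW satisfies*

$$\sum_{t=1}^T f_t\cdot x_t-\sum_{t=1}^T f_t(i)\le\frac{\log n+1/12}\eta+8\eta\,\big(\mathrm{VAR}_T(i)+1\big). \tag{2}$$

*If $V\ge\mathrm{VAR}_T(\ell_T)$ and $\eta=\min\{\sqrt{\log n/(4V)},\,1/10\}$, the regret is at most $\frac{25}4\sqrt{V\log n}+10\log n+2$. If also $V\ge1/4$, it is at most $8\sqrt{V\log n}+10\log n$.*

Theorem 4 of [5] is the case $V=\mathrm{VAR}_T^{\max}:=\max_{t\le T}\mathrm{VAR}_t(\ell_t)$.

## 4 Analysis of Lazy Projection

The potential is the regularized cost of the current decision, minus the cost of that decision under $\mu^*$.

**Proof: (Theorem 1)** Let $G_t(x)=F_t\cdot x+\frac1{2\eta}\|x\|^2$. This differs from $\frac1{2\eta}\|x+\eta F_t\|^2$ by a constant, so $x_t$ minimizes $G_t$ over $K$. Put $\delta_t=x_{t+1}-x_t$. Since $K$ is convex, minimality gives $\nabla G_t(x_t)\cdot\delta_t\ge0$, and expanding the quadratic gives

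$$G_t(x_{t+1})\ge G_t(x_t)+\tfrac1{2\eta}\|\delta_t\|^2 .$$

Define $\Phi_t=G_t(x_t)-\mu^*\cdot x_t$. Using $G_{t+1}(x)=G_t(x)+f_t\cdot x$ and then completing the square,

$$\Phi_{t+1}-\Phi_t\;\ge\; f_t\cdot x_t+(f_t-\mu^*)\cdot\delta_t+\tfrac1{2\eta}\|\delta_t\|^2\;\ge\; f_t\cdot x_t-\tfrac\eta2\|f_t-\mu^*\|^2 .$$

Sum over $t$. We have $\Phi_1=0$ because $x_1=0$. For every $u\in K$ we have $\Phi_{T+1}\le G_{T+1}(u)+1\le F_{T+1}\cdot u+\frac1{2\eta}+1$. This proves (1).

For the stated learning rate, $\frac1{2\eta}\le\frac14\sqrt V+3$ and $\frac\eta2V\le\sqrt V$, which gives $\frac54\sqrt V+4$. Finally, $4\le8\sqrt V$ when $V\ge1/4$. ∎

**Remark (zero variation).** Take $K=[-1,1]$, $T=1$ and $f_1=1$. The variation is $0$ and the regret is $1$, so the bound $16\sqrt{\mathrm{VAR}_T}$ cannot hold without a proviso.

## 5 Analysis of Variation MW

We make the same correction to the total weight, now with the running mean:

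$$\Psi_t=Z_t\exp(\eta\,\mu_t\cdot x_t).$$

The proof uses two lemmas, which are verified immediately after it.

**Proof: (Theorem 2)** The first lemma says that the potential pays for the learner's cost, up to a summable error.

**Lemma 3** *With $\varepsilon_t=\frac1{12(t+1)^2}$, we have $\Psi_{t+1}\le\Psi_t\exp(-\eta f_t\cdot x_t+\varepsilon_t)$.*

Now $\Psi_1=n$ and $\sum_t\varepsilon_t\le1/12$. Since the costs are nonnegative, $\Psi_{T+1}\ge w_{T+1}(i)$. Hence

$$\exp\Big(-\eta\sum_{t=1}^T f_t(i)-4\eta^2\sum_{t=1}^T d_t(i)^2\Big)=w_{T+1}(i)\le n\exp\Big(-\eta\sum_{t=1}^T f_t\cdot x_t+\frac1{12}\Big).$$

Taking logarithms and applying the second lemma proves (2).

**Lemma 4** *For every expert $i$, we have $\sum_{t=1}^T d_t(i)^2\le2\big(\mathrm{VAR}_T(i)+1\big)$.*

It remains to substitute the learning rate. Take $i=\ell_T$ and write $L=\log n$, so that $L>2/3$. Since $1/\eta=\max\{2\sqrt{V/L},\,10\}$, inequality (2) gives

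$$\text{Regret}\le\max\Big\{\tfrac94\sqrt{VL},\ 10L+\tfrac56\Big\}+4\sqrt{VL}+\tfrac45 .$$

This is at most $\frac{25}4\sqrt{VL}+10L+2$. If $V\ge1/4$, then $\frac56+\frac45<2\sqrt{\log2}\le4\sqrt{VL}$. As also $\frac45<10L$, either branch of the maximum gives at most $8\sqrt{VL}+10L$. ∎

**Proof: (Lemma 3)** We use the inequality $e^{-z-z^2}\le1-z$ for $z\le1/2$, as in [1]. It holds because $\log(1-z)+z+z^2$ vanishes at $0$, and its derivative $z(1-2z)/(1-z)$ has the sign of $z$ for $z<1/2$.

Fix $i$ and put $z=\eta d_t(i)\le1/2$. From $\mu_{t+1}=\mu_t+\frac{d_t}{t+1}$ we get $\mu_{t+1}-f_t=-d_t+\frac{d_t}{t+1}$. Therefore

$$w_{t+1}(i)\,e^{\eta\mu_{t+1}(i)}=w_t(i)\;e^{-z-z^2}\;e^{\frac z{t+1}-3z^2}\le w_t(i)\,\big(1-\eta d_t(i)\big)\,e^{\varepsilon_t},$$

since $\varepsilon_t$ is the maximum of the quadratic $\frac z{t+1}-3z^2$. Apply Jensen's inequality, then this bound summed over $i$, and then $1-a\le e^{-a}$:

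$$\Psi_{t+1}\le Z_{t+1}\sum_i x_{t+1}(i)\,e^{\eta\mu_{t+1}(i)}\le Z_t\,(1-\eta\,d_t\cdot x_t)\,e^{\varepsilon_t}\le Z_t\,e^{-\eta\,d_t\cdot x_t+\varepsilon_t}.$$

The last expression equals $\Psi_t\,e^{-\eta f_t\cdot x_t+\varepsilon_t}$. ∎

**Proof: (Lemma 4)** We suppress the index $i$. Expanding $d_t=f_t-F_t/t$ and $F_{t+1}=F_t+f_t$ gives Welford's identity [9],

$$\frac t{t+1}\,d_t^2=f_t^2+\frac{F_t^2}t-\frac{F_{t+1}^2}{t+1}.$$

Sum over $t$, using $\frac t{t+1}\ge\frac12$, $\ \mathrm{VAR}_T(i)=\sum_t f_t^2-F_{T+1}^2/T$ and $0\le F_{T+1}\le T$:

$$\frac12\sum_{t=1}^T d_t^2\le\sum_{t=1}^T f_t^2-\frac{F_{T+1}^2}{T+1}=\mathrm{VAR}_T(i)+\frac{F_{T+1}^2}{T(T+1)}\le\mathrm{VAR}_T(i)+1. \qquad ∎$$

**Remark (zero variation).** Take $n=2$ and $f_t=(0,\frac1{10})$ in every round, so that $\mathrm{VAR}_T^{\max}=0$ and $\eta=\frac1{10}$. Put $h=\frac1{100}$ and $s(u)=1/(1+e^u)$. On $[0,\infty)$ the function $s$ is decreasing, convex and at most $\frac12$, and its integral is $\log 2$. Since $d_t(2)=\frac1{10t}$ and $\sum_t t^{-2}\le2$, we have $x_t(2)\ge s\big((t-1)h+8h^2\big)$. By the trapezoid inequality for convex functions, the limit of the regret as $T\to\infty$ is at least

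$$10h\sum_{k\ge0}s(kh+8h^2)\ \ge\ 10\Big(\int_{8h^2}^\infty s(u)\,du+\frac h2\,s(8h^2)\Big)\ \ge\ 10\Big(\log2-4h^2+\frac h8\Big)\ >\ 10\log2 .$$

So the bound $8\sqrt{\mathrm{VAR}_T^{\max}\log n}+10\log n$ also needs a proviso.

## 6 Conclusions and Future Work

Both variation bounds of Hazan and Kale follow from the standard potentials, once these are corrected by the mean cost of the current decision. Neither algorithm needs a forecast of the next cost.

Like the original theorems, our tuned bounds assume that an upper bound $V$ on the variation is given. Hazan and Kale suggest restarting with a halved learning rate when it is not. Since $\mathrm{VAR}_t(\ell_t)$ need not be monotone in $t$, such restarts do not directly preserve the stronger guarantee of Theorem 2. We leave open how much of that guarantee a self-tuning version of Variation MW can retain.

## References

[1] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66(2–3):321–352, 2007.

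[2] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

[3] O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13:165–202, 2012.

[4] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. In *COLT*, 2010.

[5] E. Hazan and S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. In *COLT*, pages 57–67, 2008. Journal version: *Machine Learning*, 80(2–3):165–188, 2010. Statements and numbering cited here are those of the conference version.

[6] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.

[7] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013. arXiv:1208.3728.

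[8] J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. In *ICML*, pages 1593–1601, 2014.

[9] B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3):419–420, 1962.

[10] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.

[11] T. Yang, M. Mahdavi, R. Jin and S. Zhu. Regret bound by variation for online convex optimization. arXiv:1111.6337, 2011.

[12] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
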